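\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\esp}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\probn}{\mathbf{P}}
\newcommand{\re}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diam}{\mathsf{diam}}
\newcommand{\cvar}{\mathsf{CV@R}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\In}{\mathsf{In}}
\newcommand{\Out}{\mathsf{Out}}
\newcommand{\Dev}{\mathsf{Dev}}
\newcommand{\Lq}[1]{\left\Vert #1\right\Vert_{L^q}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Sample average approximation without metric entropy\\[4pt]
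\large Localization by half-sample averaging in stochastic convex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Localized bounds for the sample average approximation (SAA) of a convex stochastic program involve only its near-optimal set. However, they measure this set by metric entropy, which is typically proportional to the dimension. We show that localization survives, and entropy disappears, when the SAA is solved on half-samples and the solutions are averaged. We consider convex programs over a compact set, with finitely many constraints in expectation and square-integrable Lipschitz moduli. In every norm, the sample size needed by the average is controlled by the Rademacher complexity of \emph{linear} functions over the near-optimal sets of the true problem, which the method does not know. Constraints in expectation require a Slater point or a small relaxation, and add a term for the noise at one point. Failure probabilities are exponentially small, apart from the event that some empirical second moments are too large. The result holds even when every half-sample solution is far from optimal. Without constraints in expectation the method has no tuning parameter. In that case, in the Euclidean norm, its error is dimension-free, of order $1/N$ under quadratic growth of the expected objective and exponentially small under sharp growth. For such problems, in any norm, with a global Lipschitz modulus and fixed confidence, our condition on the sample size is necessary in a minimax sense up to a factor logarithmic in the accuracy. No method can remove this factor in general. We conclude with an application to risk-averse portfolios.
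\end{abstract}

\section{Introduction}

Let $Y\subset\re^d$ be convex and compact, and let $\cI$ be a finite, possibly empty, set. We study the stochastic program
\begin{eqnarray}
f^*:=\min_{x\in Y}&& f_0(x)\nonumber\\
\mbox{s.t.}&& f_i(x)\le 0,\quad i\in\cI,\label{problem:ideal}
\end{eqnarray}
where
\[
f_i(x)=\probn F_i(x,\cdot):=\int_\Xi F_i(x,\xi)\,\probn(d\xi)
\]
and every $F_i(\cdot,\xi)$ is convex. The distribution $\probn$ is known only through an i.i.d.\ sample $\xi_1,\dots,\xi_N$. The aim is to find a point in the \emph{near-optimal set}
\[
Z_\epsilon:=\{x\in Y:\ f_0(x)\le f^*+\epsilon,\ f_i(x)\le\epsilon\mbox{ for all }i\in\cI\}.
\]

\paragraph{Sample average approximation.} The SAA replaces $\probn$ by the empirical measure in \eqref{problem:ideal}. Oliveira and Thompson \cite{OT1,OT2} developed a \emph{localized} theory for it, in the spirit of \cite{BBM,Kol}, which allows heavy tails and constraints in expectation. Here is its simplest case. Let $\cI=\emptyset$, and suppose that $F_0(\cdot,\xi)$ has a Lipschitz modulus over $Z_r$ with second moment at most $\sigma(r)^2$. Up to constants, their sufficient condition for the SAA solution to lie in $Z_\epsilon$ is
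\begin{equation}\label{eq:OT}
N\gtrsim\frac{\sigma(\epsilon)^2\left\{\gamma_2(Z_\epsilon)^2+(1+t)\,\diam(Z_\epsilon)^2\right\}}{\epsilon^2}.
\end{equation}
Here $\gamma_2$ is Talagrand's functional. The failure probability is $e^{-t}$, plus the probability that some empirical second moments are too large.

The strength of \eqref{eq:OT} is that only $Z_\epsilon$ appears. The SAA exploits curvature, sharpness or hidden low dimension without being told about them. The weakness is that $\gamma_2(Z_\epsilon)^2$ is usually of order $d\,\diam(Z_\epsilon)^2$. Some dependence on $d$ is unavoidable for the SAA \cite{SSSS,Feldman,CLY}, and it remains when the minimum is sharp (Example~\ref{ex:bad}). Stochastic approximation and regularized SAA can avoid the dimension, but they need a prox-function or a regularizer suited to a geometry chosen in advance. Two questions arise.
\begin{enumerate}
\item Is there a method that adapts to the unknown sets $Z_r$, as the SAA does, and does not pay for their metric entropy?
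\item If so, which measure of the size of $Z_r$ replaces $\gamma_2$?
\end{enumerate}

\subsection{Our contribution}

Solve the SAA on each half-sample $T\subset\{1,\dots,N\}$, and let $\bar x$ be the average of the solutions $\widehat x_T$. This is the classical subsample version of bagging \cite{Breiman,BY}. We prove that $\bar x$ answers Question 1. The answer to Question 2 is the parameter $\tau_N(Z)$, a normalized Rademacher complexity of \emph{linear} functions over $Z$ (Definition~\ref{def:tau}). It is at most a constant times $\gamma_2(Z)$. It equals $\diam(Z)$ in the Euclidean norm, and is $O(\diam(Z)\sqrt{\log 2d})$ in the $\ell_1$ norm.

Our main result, Theorem~\ref{thm:main}, replaces \eqref{eq:OT} by
\begin{equation}\label{eq:intro}
N\gtrsim\sum_{r=\epsilon,\,2\epsilon,\,4\epsilon,\dots}\frac{\sigma(r)^2\left\{\tau_N(Z_r)^2+(1+t+\log(1+|\cI|))\,\diam(Z_r)^2\right\}}{r^2}.
\end{equation}
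The sum stops when $Z_r=Y$, and the failure probability has the same form as before. If $\cI\neq\emptyset$, we also need a Slater point or a relaxation of the sampled constraints of order $\epsilon$, and enough samples to estimate the constraints at a single point. No norm enters the definition of $\bar x$, so \eqref{eq:intro} can be used with whichever norm is most favorable. In contrast with \cite{OT1,OT2}, we require $Y$ to be compact and do not treat H\"older moduli.

We also prove lower bounds, for $\cI=\emptyset$, constant $\sigma(\cdot)$ and fixed confidence. In every norm and for every shape of the near-optimal sets, the first term of \eqref{eq:intro} is necessary in a minimax sense (Theorem~\ref{thm:lower}). The other terms are no larger than the first, and there are $O(\log(1/\epsilon))$ of them. In general they cannot be dropped, whatever method is used (Theorem~\ref{thm:log}).

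\subsection{Growth conditions and risk constraints}

Suppose that $\cI=\emptyset$, the norm is Euclidean, $\sigma(\cdot)\equiv\sigma$, and
\[
f_0(x)-f^*\ge\mu\|x-x^*\|^\kappa\quad\mbox{on }Y.
\]
No curvature is required of the functions $F_0(\cdot,\xi)$. Corollary~\ref{cor:growth} bounds the optimality gap of $\bar x$ by
\[
\left(\frac{C_\kappa\sigma^2(1+t)}{\mu^{2/\kappa}N}\right)^{\frac{\kappa}{2\kappa-2}}\quad\mbox{if }\kappa>1,
\]
and by a quantity decaying like $\exp(-cN\mu^2/\sigma^2)$ if $\kappa=1$. These exponents are familiar from first-order methods \cite{JN,RS}. The schemes in \cite{JN,LZZJY,ALD} adapt to unknown growth by running in stages. They take a bound on the gradients as input and lose logarithmic factors. The average $\bar x$ takes no such input and loses no logarithm.

Our second application is the portfolio problem with a conditional value-at-risk constraint from \cite{OT2}. There, only $g$ out of $d_0$ assets are attractive, and the investor does not know which. Theorem~\ref{thm:cvar} replaces the powers of $g$ and $d_0$ in the bounds of \cite{OT2} by logarithms, at the price of a logarithm of the accuracy. It allows arbitrary convex Lipschitz losses.

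\subsection{Why the average localizes}

A localization argument usually shows that empirical minimizers lie in a small set. In our setting this is false: all the $\widehat x_T$ may be far from $Z_\epsilon$ at the same time. Stability of bagging, applied directly, therefore sees the whole of $Y$ and gives only a rate $1/\sqrt N$.

We pass instead from a single $\widehat x_T$ to $\bar x$ through \emph{partial averages}, in which some observations are forced to belong to $T$. By convexity, a partial average still fits these observations. Hence they can be used again. We show that if a partial average lies near $Z_r$, then releasing about $\sigma(r)^2\tau_N(Z_r)^2/r^2$ of the forced observations moves it near $Z_{r/2}$. The stages exist only in the proof, so their lengths may depend on the unknown sets $Z_r$. This is the source of the adaptivity.

\begin{remark}[Related work]\label{rem:related}
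Several ingredients of a single stage come from earlier work. Soloff, Barber and Willett \cite{SBW} prove that bagging stabilizes any algorithm with values in a bounded subset of a Hilbert space, and give extensions to Banach spaces. Montasser \cite{Montasser} and Hanneke and Shaeiri \cite{HS} analyze bagged empirical minimizers in adversarially robust classification, where uniform convergence fails. Our Lemma~\ref{lem:stab} is a leave-one-out estimate of the same family. The martingale in Lemma~\ref{lem:dev} follows the online-to-batch argument of \cite{ACSZ}. Halving the error in stages is the principle behind restarted methods \cite{JN}. What we believe to be new is the iteration over partial averages and the localized bound that it yields.

For the SAA itself, Carmon, Livni and Yehudayoff \cite{CLY} bound the sample complexity by that of linear losses plus a term $\tilde O(d/\epsilon)$. Liu and Tong \cite{LT} obtain entropy-free bounds under deterministic constraints, for integrands that are strongly convex or are made so by regularization. Lan and Zhou \cite{LZ} treat constraints in expectation by stochastic approximation. Averages of SAA solutions over resamples or batches are studied in \cite{AN,Birge}.
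\end{remark}

\subsection{Organization}

Section~\ref{sec:prelim} fixes notation and introduces $\tau_N$. Section~\ref{sec:setup} states the main theorem, which is proved in Section~\ref{sec:proof}. Section~\ref{sec:growth} treats growth conditions and lower bounds, and Section~\ref{sec:cvar} the portfolio problem. Auxiliary inequalities are collected in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Basic notation}

We write $[m]:=\{1,\dots,m\}$, with $[0]=\emptyset$, and $(m,v]:=\{m+1,\dots,v\}$ for integers $m\le v$. The coordinates of $x\in\re^d$ are $x[1],\dots,x[d]$. We fix a norm $\|\cdot\|$ on $\re^d$, with unit ball $\ball$ and dual norm $\|\cdot\|_*$. Diameters and Lipschitz constants refer to this norm. For a random variable $X$, $\Lq{X}:=(\esp|X|^q)^{1/q}$. The letters $c,C$ denote positive absolute constants, and $a\lesssim b$ stands for $a\le Cb$. Finally, $\chi_1,\chi_2,\dots$ are independent uniform signs.

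\subsection{A complexity parameter for sets}

A nonempty compact set $Z\subset\re^d$ defines the seminorm
\[
|\zeta|_Z:=\sup_{x,x'\in Z}\langle\zeta,x-x'\rangle\qquad(\zeta\in\re^d).
\]

\begin{definition}[Linear complexity]\label{def:tau}
$\tau_N(Z)$ is the least $\tau\ge0$ such that
\[
\forall\zeta_1,\dots,\zeta_N\in\re^d:\qquad\esp\Big|\sum_{l=1}^N\chi_l\zeta_l\Big|_Z^2\le\tau^2\sum_{l=1}^N\|\zeta_l\|_*^2 .
\]
\end{definition}

The same inequality then holds for fewer than $N$ vectors. Note that $\tau_N(\ball)/2$ is the type $2$ constant of the dual norm, computed with $N$ vectors.

\begin{proposition}[Proof in the Appendix]\label{prop:tau}
The parameter $\tau_N$ is monotone under inclusion, translation invariant, positively homogeneous, and subadditive under Minkowski sums. Moreover:
\begin{itemize}
\item[i)] $\diam(Z)\le\tau_N(Z)\lesssim\gamma_2(Z,\|\cdot\|)$;
\item[ii)] $\tau_N(Z)=\diam(Z)$ if the norm is Euclidean;
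\item[iii)] $\tau_N(Z)\lesssim R\sqrt{\log(2M)}$ if $Z$ lies in the convex hull of $M$ points of norm at most $R$.
\end{itemize}
\end{proposition}

\section{Setup and main result}\label{sec:setup}

\subsection{Ideal optimization versus averaged SAA}

\paragraph{Functions and sets.} Put $\cI_0:=\cI\cup\{0\}$, where $0\notin\cI$, and $f:=f_0$. For $i\in\cI_0$, the function $F_i:Y\times\Xi\to\re$ is convex and continuous in $x$ and integrable in $\xi$, and $f_i$ is continuous. We assume that \eqref{problem:ideal} is feasible and fix a solution $x^*$. Define
\[
\phi_0:=f-f^*,\qquad\phi_i:=f_i\quad(i\in\cI),\qquad\Phi:=\max_{i\in\cI_0}\phi_i,\qquad H:=\max_Y\Phi .
\]
The function $\Phi$ is convex and nonnegative on $Y$, and $\Phi(x^*)=0$. Its sublevel sets are the sets $Z_r$. In the notation of \cite{OT2}, $Z_r=X_r^{*,r}$. By convexity,
\begin{equation}\label{eq:star}
Z_{\lambda r}-x^*\subset\lambda(Z_r-x^*)\qquad(\lambda\ge1).
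\end{equation}

\paragraph{Half-sample problems.} Let $N=2k$ be even, and let $\widehat\probn$ be the empirical measure of the whole sample. For $T\subset[N]$ with $|T|=k$, let $\widehat F_{i,T}(x):=\frac1k\sum_{l\in T}F_i(x,\xi_l)$. Given $\hat\delta\in\re$, the SAA on $T$ is
\begin{eqnarray}
\min_{x\in Y}&&\widehat F_{0,T}(x)\nonumber\\
\mbox{s.t.}&&\widehat F_{i,T}(x)\le\hat\delta,\quad i\in\cI.\label{problem:SAA}
\end{eqnarray}
A \emph{rule} is a measurable map $\Xi^k\to Y$ that is symmetric in its arguments. Fix $\epsilon_0\ge0$ and a rule, and let $\widehat x_T$ be its value at $(\xi_l)_{l\in T}$. We assume that $\widehat x_T$ is feasible and $\epsilon_0$-optimal for \eqref{problem:SAA} whenever that problem is feasible. The rule is otherwise arbitrary. The \emph{averaged SAA solution} is
\[
\bar x:=\binom Nk^{-1}\sum_{|T|=k}\widehat x_T .
\]
Symmetry is no real restriction. A solver that depends on the order of its input can be averaged over all orders, and this preserves feasibility and $\epsilon_0$-optimality.

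\subsection{Assumptions}

The first assumption only involves second moments.

\begin{assumption}[Local Lipschitz moduli]\label{ass:lip}
For every $r>0$ there are $\sigma(r)>0$ and measurable functions $\sL_{i,r}:\Xi\to\re_+$, $i\in\cI_0$, such that $\probn\sL_{i,r}^2\le\sigma(r)^2$ and
\[
\forall x,x'\in Z_r,\ \forall\xi\in\Xi:\qquad|F_i(x,\xi)-F_i(x',\xi)|\le\sL_{i,r}(\xi)\|x-x'\|.
\]
\end{assumption}

We call the moduli \emph{global} if $\sL_{i,r}=\sL_i$ and $\sigma(r)=\sigma$ do not depend on $r$.

The second assumption concerns the constraints. It is void when $\cI=\emptyset$, and in that case we put $x^\circ:=x^*$.

\begin{assumption}[An anchor at accuracy $\epsilon$]\label{ass:anchor}
We have $\hat\delta\le\epsilon/16$. There are $x^\circ\in Y$, $\delta\in(0,\epsilon/16]$ and $\sigma_\circ>0$ such that $f(x^\circ)\le f^*+\epsilon/16$ and, for all $i\in\cI$,
\[
f_i(x^\circ)\le\hat\delta-\delta,\qquad\probn\big(F_i(x^\circ,\cdot)-f_i(x^\circ)\big)^2\le\sigma_\circ^2 .
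\]
\end{assumption}

There are two standard choices. If the constraints are relaxed by $\hat\delta=\epsilon/16$, take $x^\circ=x^*$ and $\delta=\hat\delta$. No constraint qualification is then needed. If $\hat\delta=0$ and \eqref{problem:ideal} has a Slater point, take $x^\circ$ on the segment joining $x^*$ to that point.

\subsection{Localized bounds for the averaged SAA}

\begin{theorem}[Localization without entropy]\label{thm:main}
There is an absolute constant $C$ with the following property. Let $0<\epsilon<H$, $\epsilon_0\le\epsilon/16$ and $t\ge0$, and let Assumptions~\ref{ass:lip} and~\ref{ass:anchor} hold. Set
\[
q:=2+t+\log|\cI_0|,\qquad J:=\lceil\log_2(H/\epsilon)\rceil,\qquad r_j:=2^j\epsilon,
\]
\[
w(r):=\sigma(r)\left\{\tau_N(Z_r)+\sqrt q\,\diam(Z_r)\right\}.
\]
Suppose that
\begin{equation}\label{eq:N1}
N\ge C\sum_{j=0}^J\frac{w(r_j)^2}{r_j^2}
\end{equation}
and, if $\cI\neq\emptyset$, that
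\begin{equation}\label{eq:N2}
N\ge\frac{20\sigma_\circ^2}{\delta^2}\left(t+\log\frac{16\,|\cI|\,\sigma(\epsilon)\,\diam(Y)}{\epsilon}\right).
\end{equation}
Let $\Var$ be the event on which
\[
\widehat\probn\sL_{i,r_j}^2\le2\sigma(r_j)^2\ \ (i\in\cI_0,\ 0\le j\le J),\qquad
\widehat\probn\big(F_i(x^\circ,\cdot)-f_i(x^\circ)\big)^2\le2\sigma_\circ^2\ \ (i\in\cI).
\]
Then:
\begin{itemize}
\item[{\bf(a)}] with probability at least $1-e^{-t}-\prob(\Var^c)$,
\[
f(\bar x)\le f^*+\epsilon\qquad\mbox{and}\qquad f_i(\bar x)\le\epsilon\ \mbox{ for all }i\in\cI;
\]
\item[{\bf(b)}] if $\cI=\emptyset$ and the moduli are global, $\Lq{\one_{\Var}\,(f(\bar x)-f^*)}\le\epsilon$.
\end{itemize}
\end{theorem}

\begin{remark}[Heavy tails]\label{rem:good}
Following \cite{OT1,OT2}, we call $h\ge0$ \emph{$(\sigma^2,\rho)$-good} if $\probn h\le\sigma^2$ and $\prob\{\widehat\probn h>2\sigma^2\}\le\rho$. If $h\le\sigma^2$, one may take $\rho=0$. If $\probn h\le\sigma^2$ and $h$ has a moment of order $b\ge2$, one may take $\rho=O(N^{-b/2})$ \cite{OT1}. When the functions defining $\Var$ are good, $\prob(\Var^c)\le(J+2)|\cI_0|\rho$. For global moduli this improves to $(2|\cI|+1)\rho$.
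\end{remark}

\begin{remark}[Finitely many half-samples]
Let $\tilde x$ be the average of $\widehat x_T$ over $B$ independent uniform half-samples. Given the data, the mean of $\|\tilde x-\bar x\|$ is at most $\diam(Y)/\sqrt B$ in the Euclidean norm. By John's theorem it is at most $\diam(Y)\sqrt{d/B}$ in any norm. For global moduli, $\Phi$ is $\sigma$-Lipschitz. By the bounded differences inequality, $B\gtrsim(d+t)\sigma^2\diam(Y)^2/\epsilon^2$ then gives $\Phi(\tilde x)\le\Phi(\bar x)+\epsilon$ with probability at least $1-e^{-t}$. In the Euclidean case $d$ may be replaced by $1$.
\end{remark}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We first state a contraction property of partial averages, Proposition~\ref{prop:step}, and reduce it to three probabilistic lemmas. We then iterate it over the scales $r_J,\dots,r_0$. The lemmas are proved in \S\ref{sub:lemmas}.

\subsection{Partial averages}\label{sub:partial}

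We work on $\Xi^N$ with the product measure. For $0\le m\le v\le N$, let $\esp_{m,v}$ be the operator that averages a function of the sample over all permutations of the coordinates in $(m,v]$. It is the conditional expectation given the events invariant under these permutations. In particular it contracts $L^q$, and $\esp_{m',v'}\esp_{m,v}=\esp_{m',v'}$ whenever $m'\le m$ and $v\le v'$.

Let $x_T$ denote the values of an arbitrary rule. For $0\le m\le k\le v\le N$, define
\[
y_{m,v}:=\esp_{m,v}\,x_{[k]}=\mbox{the average of $x_T$ over the $k$-sets $T$ with $[m]\subset T\subset[v]$.}
\]
Thus $y_{m,v}$ depends only on $\xi_1,\dots,\xi_v$, and it is symmetric in $\xi_1,\dots,\xi_m$. The full average is $y_{0,N}$.

Fix $x^\circ\in Y$, $\sigma>0$, $\eta\in\re$ and $q\ge2$, and consider the following conditions.
\begin{itemize}
\item[(S1)] The function $\ell:Y\times\Xi\to\re$ is measurable in $\xi$. It is convex and $\sL(\xi)$-Lipschitz in $x$, with $\probn\sL^2\le\sigma^2$, and $\ell(x^\circ,\cdot)$ is constant. For every sample and every $T$,
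\[
\frac1k\sum_{l\in T}\ell(x_T,\xi_l)\le\eta .
\]
\item[(S2)] The set $Z\subset Y$ is compact and contains $x^\circ$. The function $\psi:Y\to[1,\infty)$ is convex and continuous, and $x^\circ+(x-x^\circ)/\psi(x)\in Z$ for all $x\in Y$.
\item[(S3)] $G_k\supset G_{k+1}\supset\dots\supset G_N$ are events. The indicator of $G_u$ is a symmetric function of $\xi_1,\dots,\xi_u$, and $\sum_{l\le u}\sL(\xi_l)^2\le4k\sigma^2$ on $G_u$.
\item[(S4)] The integers $m\ge0$, $n\ge1$ and $v\ge3k/2$ satisfy $m+n\le k$ and $v+n\le N$.
\end{itemize}
Write $\phi(x):=\probn\ell(x,\cdot)$, $D:=\diam(Z)$ and
\[
\Lambda:=\Lq{\one_{G_v}\,\psi(y_{m+n,v})}.
\]
The number $\Lambda$ measures how much $Z$ must be dilated to contain $y_{m+n,v}$.

\begin{proposition}[One step of localization]\label{prop:step}
There is an absolute constant $C_0$ such that, under {\rm(S1)--(S4)},
\[
\Lq{\one_{G_{v+n}}\big(\phi(y_{m,v+n})-\eta\big)_+}\le C_0\,\sigma\,\frac{\tau_N(Z)+\sqrt q\,D}{\sqrt n}\,\Lambda .
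\]
\end{proposition}

For $u\in(v,v+n]$, consider the loss of a partial average on an observation that it excludes, and on one that it is forced to include:
\[
\Out_u:=\esp_{m,u}\,\ell(y_{m,u-1},\xi_u),\qquad\In_u:=\esp_{m,u}\,\ell(y_{m+1,u},\xi_{m+1}).
\]
Let also
\[
\Dev:=\frac1n\sum_{u=v+1}^{v+n}\big\{\phi(y_{m,u-1})-\ell(y_{m,u-1},\xi_u)\big\}.
\]
The next three lemmas assume (S1)--(S4) and $u\in(v,v+n]$.

\begin{lemma}\label{lem:stab}
$\Lq{\one_{G_u}(\Out_u-\In_u)_+}\le17\,\sigma\,\tau_N(Z)\,\Lambda/\sqrt n$.
\end{lemma}

\begin{lemma}\label{lem:fit}
$\Lq{\one_{G_u}(\In_u-\eta)_+}\lesssim\sigma D\Lambda\sqrt{q/n}$.
\end{lemma}

\begin{lemma}\label{lem:dev}
$\Lq{\one_{G_{v+n}}\,\esp_{m,v+n}\Dev}\lesssim\sigma D\Lambda\sqrt{q/n}$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:step}]
We have $y_{m,v+n}=\esp_{m,v+n}\,y_{m,u-1}$ for each $u\in(v,v+n]$. Apply Jensen's inequality to $\phi$ and average over $u$. This gives
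\[
\phi(y_{m,v+n})-\eta\le\esp_{m,v+n}\Dev+\frac1n\sum_{u=v+1}^{v+n}\esp_{m,v+n}\big[(\Out_u-\In_u)_++(\In_u-\eta)_+\big].
\]
Multiply by $\one_{G_{v+n}}$. This factor can be moved inside $\esp_{m,v+n}$, and it is at most $\one_{G_u}$. The result follows from the triangle inequality and Lemmas~\ref{lem:stab}--\ref{lem:dev}.
\end{proof}

\subsection{Iteration over scales}

\paragraph{Step 1: atypical half-samples.} Call $T$ \emph{typical} if $|\widehat F_{i,T}(x^\circ)-f_i(x^\circ)|\le\delta$ for all $i\in\cI$. If $\cI=\emptyset$, every $T$ is typical. Define a new rule by $x_T:=\widehat x_T$ for typical $T$ and $x_T:=x^\circ$ otherwise. All partial averages below refer to this rule. Set
\[
\ell_i(x,\xi):=F_i(x,\xi)-F_i(x^\circ,\xi)+\phi_i(x^\circ)\qquad(i\in\cI_0),
\]
so that $\probn\ell_i(x,\cdot)=\phi_i(x)$. Note that $\Phi(x^\circ)\le\epsilon/16$. We claim that
\begin{equation}\label{eq:train}
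\frac1k\sum_{l\in T}\ell_i(x_T,\xi_l)\le\frac\epsilon8\qquad\mbox{for all $T$ and all $i\in\cI_0$.}
\end{equation}
If $T$ is atypical, the left side is $\phi_i(x^\circ)$. If $T$ is typical, then $x^\circ$ is feasible for \eqref{problem:SAA}. The left side is then at most $\epsilon_0+\phi_0(x^\circ)$ for $i=0$, and at most $\hat\delta+\delta$ for $i\in\cI$. This proves \eqref{eq:train}.

Let $\pi$ be the fraction of atypical half-samples. Then $\|\bar x-y_{0,N}\|\le\pi\,\diam(Y)$. If $\cI\ne\emptyset$, Lemma~\ref{lem:selfnorm} in the Appendix gives
\[
\esp[\pi\one_\Var]\le2|\cI|\exp\big(-N\delta^2/(20\sigma_\circ^2)\big).
\]
By Markov's inequality and \eqref{eq:N2},
\begin{equation}\label{eq:atypical}
\prob\big(\Var\cap\{\sigma(\epsilon)\|\bar x-y_{0,N}\|>\epsilon/4\}\big)\le e^{-t}/2 .
\end{equation}
This is trivial if $\cI=\emptyset$.

\paragraph{Step 2: from local to global moduli.} For $0\le j\le J$, define
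\[
\ell_i^{\,j}(x,\xi):=\min_{x'\in Y}\big\{\ell_i(x',\xi)+\sL_{i,r_j}(\xi)\|x-x'\|\big\},\qquad\Phi^j(x):=\max_{i\in\cI_0}\probn\ell_i^{\,j}(x,\cdot).
\]
The function $\ell_i^{\,j}(\cdot,\xi)$ is convex and $\sL_{i,r_j}(\xi)$-Lipschitz on $Y$. Since $\ell_i^{\,j}\le\ell_i$, it satisfies \eqref{eq:train}.

It also coincides with $\ell_i(\cdot,\xi)$ on $Z_{r_j}$. Indeed, let $\Phi(x)<r_j$ and $x'\in Y$. For small $s>0$ the point $x+s(x'-x)$ lies in $Z_{r_j}$, and convexity gives
\[
\ell_i(x',\xi)-\ell_i(x,\xi)\ge\frac{\ell_i(x+s(x'-x),\xi)-\ell_i(x,\xi)}{s}\ge-\sL_{i,r_j}(\xi)\|x'-x\|.
\]
So the two functions agree on $\{\Phi<r_j\}$, and hence on its closure $Z_{r_j}$. In particular, $\ell_i^{\,j}(x^\circ,\cdot)$ is constant.

It follows that $\Phi^j$ is convex and $\sigma(r_j)$-Lipschitz, and equals $\Phi$ on $Z_{r_j}$. Moreover,
\begin{equation}\label{eq:agree}
\Phi^j(x)<r_j\quad\Longrightarrow\quad x\in Z_{r_j}\ \mbox{ and }\ \Phi(x)=\Phi^j(x).
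\end{equation}
To see this, suppose that $\Phi^j(x)<r_j<\Phi(x)$. The segment from $x^*$ to $x$ contains a point where $\Phi=r_j$, and so $\Phi^j=r_j$ there. This contradicts convexity, because $\Phi^j<r_j$ at both endpoints. By \eqref{eq:agree}, we also have $\Phi^j\ge0$.

\paragraph{Step 3: the induction.} Set
\[
\psi_J:\equiv1,\qquad\psi_{j-1}:=\max\{1,\,4\Phi^j/r_j\}\quad(1\le j\le J).
\]
Each pair $(Z_{r_j},\psi_j)$ satisfies (S2). For $j=J$ this holds because $Z_{r_J}=Y$. For the other pairs, let $1\le j\le J$ and $x':=x^\circ+(x-x^\circ)/\psi_{j-1}(x)$. By convexity,
\[
\Phi^j(x')\le\Phi^j(x^\circ)+\frac{\Phi^j(x)}{\psi_{j-1}(x)}\le\frac\epsilon{16}+\frac{r_j}4\le r_{j-1},
\]
so $x'\in Z_{r_{j-1}}$ by \eqref{eq:agree}. For (S3) we use
\[
G_u:=\Big\{\sum_{l\le u}\sL_{i,r_j}(\xi_l)^2\le4k\,\sigma(r_j)^2\ \mbox{ for all $i\in\cI_0$ and $0\le j\le J$}\Big\}.
\]
Note that $\Var\subset G_N$.

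Let $C_1:=(16eC_0)^2$ and
\[
n_j:=\lceil C_1w(r_j)^2/r_j^2\rceil,\qquad s_j:=n_0+\dots+n_j,\qquad s_{-1}:=0 .
\]
On $Z_{r_j}$, the function $\Phi$ is $\sigma(r_j)$-Lipschitz and takes the values $0$ and $\min\{r_j,H\}\ge r_j/2$. Hence $w(r_j)\ge r_j/2$, and $n_j\le(C_1+4)w(r_j)^2/r_j^2$. With $C:=4(C_1+4)$, condition \eqref{eq:N1} gives $s_J\le k/2$. So (S4) holds for $(m,n,v)=(s_{j-1},n_j,N-s_j)$, for every $0\le j\le J$.

Write $y^{(j)}:=y_{s_j,N-s_j}$ and $G^{(j)}:=G_{N-s_j}$ for $-1\le j\le J$.

\begin{quote}
\textbf{Claim.} For $0\le j\le J$,
\[
\Lq{\one_{G^{(j)}}\psi_j(y^{(j)})}\le2\qquad\mbox{and}\qquad\Lq{\one_{G^{(j-1)}}\Phi^j(y^{(j-1)})}\le r_j/4 .
\]
\end{quote}

We use downward induction. The first inequality is trivial for $j=J$. Suppose it holds for some $j$. Apply Proposition~\ref{prop:step} to each $\ell_i^{\,j}$, with $\eta=\epsilon/8$ and $\Lambda\le2$. The $L^q$ norm of a maximum of $|\cI_0|$ variables is at most $|\cI_0|^{1/q}\le e$ times their largest $L^q$ norm. Therefore
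\[
\Lq{\one_{G^{(j-1)}}\Phi^j(y^{(j-1)})}\le\frac\epsilon8+\frac{2eC_0\,w(r_j)}{\sqrt{n_j}}\le\frac{r_j}4 .
\]
This is the second inequality for $j$. If $j\ge1$, it implies the first for $j-1$, since $\psi_{j-1}\le1+4\Phi^j/r_j$. The Claim is proved.

\paragraph{Step 4: conclusion.} The Claim with $j=0$ gives
\begin{equation}\label{eq:final}
\Lq{\one_\Var\,\Phi^0(y_{0,N})}\le\epsilon/4 .
\end{equation}
In the setting of (b) we have $y_{0,N}=\bar x$ and $\Phi^0=f-f^*$, so (b) follows. In general, Markov's inequality gives
\[
\prob\big(\Var\cap\{\Phi^0(y_{0,N})>e\epsilon/4\}\big)\le e^{-q}\le e^{-t}/2 .
\]
Combine this with \eqref{eq:atypical}, and recall that $\Phi^0$ is $\sigma(\epsilon)$-Lipschitz. With probability at least $1-e^{-t}-\prob(\Var^c)$, we get $\Phi^0(\bar x)\le(e+1)\epsilon/4<\epsilon$. By \eqref{eq:agree}, $\bar x\in Z_\epsilon$. This proves (a). \qed

\subsection{Proofs of the probabilistic lemmas}\label{sub:lemmas}

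We return to the setting (S1)--(S4). Subtracting a constant from $\ell$ and $\eta$, we may assume that $\ell(x^\circ,\cdot)=0$. Write $\sL_l:=\sL(\xi_l)$ and $M:=\sigma\sqrt{n/q}$. We use three facts. First, (S2) gives $\|x-x^\circ\|\le D\psi(x)$, so
\begin{equation}\label{eq:envelope}
|\ell(x,\xi)|\le D\,\sL(\xi)\,\psi(x).
\end{equation}
Second, for $u\ge v$ the set $(m,u]$ has at least $k/2$ elements, so
\begin{equation}\label{eq:window}
\frac1{u-m}\sum_{l\in(m,u]}\sL_l^2\le8\sigma^2\qquad\mbox{on }G_u .
\end{equation}
Third, let $m'\le m+n$ and $u\ge v$. Then $y_{m',u}=\esp_{m',u}\,y_{m+n,v}$. Convexity of $\psi$ and (S3) give
\begin{equation}\label{eq:mono}
\one_{G_u}\psi(y_{m',u})\le\esp_{m',u}\big[\one_{G_v}\psi(y_{m+n,v})\big],\qquad\mbox{so}\qquad\Lq{\one_{G_u}\psi(y_{m',u})}\le\Lambda .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:stab}]
Fix a sample in $G_u$. Put $W:=(m,u]$ and $y:=y_{m,u}$. For $l\in W$, let $y^{+l}$ and $y^{-l}$ be the averages of $x_T$ over the $k$-sets $[m]\subset T\subset[u]$ with $l\in T$ and with $l\notin T$, respectively. Then
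\[
\Out_u=\frac1{|W|}\sum_{l\in W}\ell(y^{-l},\xi_l),\qquad\In_u=\frac1{|W|}\sum_{l\in W}\ell(y^{+l},\xi_l).
\]
We have $y=\vartheta y^{+l}+(1-\vartheta)y^{-l}$ with $\vartheta:=(k-m)/(u-m)\le2/3$. Hence $\|y^{+l}-y^{-l}\|\le3\|y^{+l}-y\|$. Choose $\zeta_l$ with $\|\zeta_l\|_*=\sL_l$ and $\langle\zeta_l,y^{+l}-y\rangle=\sL_l\|y^{+l}-y\|$. Let $\bar\zeta$ be the mean of the $\zeta_l$ over $W$. The mean of the $y^{+l}$ over $W$ is $y$, so
\begin{equation}\label{eq:linearize}
\Out_u-\In_u\le\frac3{|W|}\sum_{l\in W}\langle\zeta_l,y^{+l}-y\rangle=\frac3{|W|}\sum_{l\in W}\langle\zeta_l-\bar\zeta,\,y^{+l}-x^\circ\rangle .
\end{equation}

We now express the right side through the partial averages of the previous stage. Let $K$ be a uniform $n$-subset of $W$, and let $\esp_K$ denote expectation over $K$. Let $y^K$ be the average of $x_T$ over the $k$-sets $[m]\cup K\subset T\subset[u]$, and put
\[
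U_K:=\frac1n\sum_{l\in K}(\zeta_l-\bar\zeta).
\]
By symmetry, $\esp_K[y^K\mid l\in K]=y^{+l}$. Also, $l\in K$ has probability $n/|W|$. So the right side of \eqref{eq:linearize} equals $3\,\esp_K\langle U_K,y^K-x^\circ\rangle$. By (S2), $\langle U_K,y^K-x^\circ\rangle\le|U_K|_Z\,\psi(y^K)$. Therefore
\[
\Out_u-\In_u\le3\big(\esp_K|U_K|_Z^2\big)^{1/2}\big(\esp_K\psi(y^K)^2\big)^{1/2}.
\]
Let $l_1,\dots,l_n$ be i.i.d.\ uniform on $W$. Lemma~\ref{lem:hoeffding}, symmetrization, Definition~\ref{def:tau} and \eqref{eq:window} give
\[
\esp_K|U_K|_Z^2\le\frac4{n^2}\,\esp\Big|\sum_{a=1}^n\chi_a\zeta_{l_a}\Big|_Z^2\le\frac{32\,\sigma^2\tau_N(Z)^2}{n},
\]
where the middle expectation is over the indices and the signs. Finally, $\esp_K\psi(y^K)^2=\esp_{m,u}\,\psi(y_{m+n,u})^2$. We have shown that
\[
\one_{G_u}(\Out_u-\In_u)_+\le\frac{17\,\sigma\,\tau_N(Z)}{\sqrt n}\Big(\esp_{m,u}\big[\one_{G_u}\psi(y_{m+n,u})^2\big]\Big)^{1/2}.
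\]
Since $q\ge2$, the last factor has $L^q$ norm at most $\Lambda$, by \eqref{eq:mono}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fit}]
Condition (S1) controls the mean loss over all of $T$, whereas $\In_u$ ignores the first $m$ observations. We must bound the difference at the scale of $Z$, and not at the scale of $Y$.

Put $s:=m+n$, $y':=y_{s,u}$, and
\[
a_l:=\esp_{m,u}\,\ell(x_{[k]},\xi_l)\quad(l\le k),\qquad b_l:=\ell(y',\xi_l)\quad(l\le s).
\]
By (S1), $\sum_{l\le k}a_l\le k\eta$. By symmetry of the rule, $a_{m+1}=\dots=a_k$. Since $y'$ is symmetric in $\xi_1,\dots,\xi_s$, the variable $\bar b:=\esp_{m,u}b_l$ is the same for all $l\in(m,s]$. We have $y'=\esp_{s,u}x_{[k]}$ and $y_{m+1,u}=\esp_{m+1,u}y'$. So Jensen's inequality gives
\[
\esp_{m,u}b_l\le a_l\quad(l\le s),\qquad\In_u\le\bar b .
\]
In particular, $a_l\ge\bar b$ for all $l\in(m,k]$. Thus
\[
k\eta\ge\esp_{m,u}\sum_{l\le s}b_l+(k-s)\bar b=k\bar b-s\,\esp_{m,u}V,\qquad V:=\frac1n\sum_{l\in(m,s]}b_l-\frac1s\sum_{l\le s}b_l .
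\]
We conclude that
\begin{equation}\label{eq:InV}
\In_u-\eta\le\frac sk\,\esp_{m,u}V .
\end{equation}
Write $V=V'+V''$, where $V'$ is formed with $b_l\one\{\sL_l\le M\}$ and $V''$ with $b_l\one\{\sL_l>M\}$. Let $X:=\one_{G_u}\psi(y')$. This variable is symmetric in $\xi_1,\dots,\xi_s$, and $\Lq X\le\Lambda$ by \eqref{eq:mono}.

Under a uniform permutation of the first $s$ coordinates, $V'$ is the error of the mean of $n$ draws without replacement from $s$ fixed numbers. By \eqref{eq:envelope} and (S3), on $G_u$ these numbers are at most $MDX$ in absolute value, and their mean square is at most $4k\sigma^2D^2X^2/s$. Lemmas~\ref{lem:hoeffding} and~\ref{lem:pinelis} give
\[
\one_{G_u}\big(\esp_{0,s}|V'|^q\big)^{1/q}\lesssim DX\left(\sigma\sqrt{\frac{qk}{ns}}+\frac{qM}n\right).
\]
Since $s\le k$ and $qM/n=\sigma\sqrt{q/n}$,
\begin{equation}\label{eq:V1}
\frac sk\Lq{\one_{G_u}\esp_{m,u}V'}\le\frac sk\Lq{\one_{G_u}V'}\lesssim\sigma D\Lambda\sqrt{q/n}.
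\end{equation}

For $V''$ we use \eqref{eq:envelope} and $\sL_l\one\{\sL_l>M\}\le\sL_l^2/M$. They give
\[
\one_{G_u}\frac sk|V''|\le\frac DM\,XQ,\qquad Q:=\frac s{kn}\sum_{l\in(m,s]}\sL_l^2+\frac1k\sum_{l\le s}\sL_l^2 .
\]
On $G_u$ we have $\esp_{m,u}Q\le12\sigma^2$ and $\esp_{0,s}Q\le8\sigma^2$, by \eqref{eq:window} and (S3). The second bound implies $\esp[X^qQ]\le8\sigma^2\esp X^q$. So Lemma~\ref{lem:holder} yields
\begin{equation}\label{eq:V2}
\frac sk\Lq{\one_{G_u}\esp_{m,u}V''}\le\frac{12\sigma^2D\Lambda}M=12\,\sigma D\Lambda\sqrt{q/n}.
\end{equation}
The lemma follows from \eqref{eq:InV}--\eqref{eq:V2}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dev}]
For $u\in(v,v+n]$, put $z_u:=y_{m,u-1}$ and $X_u:=\one_{G_{u-1}}\psi(z_u)$. Both depend only on $\xi_1,\dots,\xi_{u-1}$. By \eqref{eq:mono}, $X_u\le\esp_{m,u-1}[\one_{G_v}\psi(y_{m+n,v})]$. The right side is a reverse martingale in $u$, so Doob's inequality gives $\Lq{\max_uX_u}\le2\Lambda$.

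Let $\ell'(x,\xi):=\ell(x,\xi)\one\{\sL(\xi)\le M\}$ and
\[
d_u:=\one_{G_{u-1}}\big\{\probn\ell'(z_u,\cdot)-\ell'(z_u,\xi_u)\big\},\qquad Q_u:=\sigma^2+\sL_u^2 .
\]
On $G_{v+n}$ all the events $G_{u-1}$ hold, and \eqref{eq:envelope} gives
\begin{equation}\label{eq:split}
|\Dev|\le\Big|\frac1n\sum_ud_u\Big|+\frac D{Mn}\sum_uX_uQ_u .
\end{equation}
The $d_u$ are martingale differences for the natural filtration of the sample. Their conditional variances are at most $\sigma^2D^2X_u^2$, and $|d_u|\le2MDX_u$. By Lemma~\ref{lem:pinelis},
\[
\Big\Vert\frac1n\sum_ud_u\Big\Vert_{L^q}\lesssim D\Lambda\left(\sigma\sqrt{\frac qn}+\frac{qM}n\right)=2\sigma D\Lambda\sqrt{q/n}.
\]
Next, $\esp_{m,v+n}Q_u\le9\sigma^2$ on $G_{v+n}$ by \eqref{eq:window}. By independence, $\esp[X_u^qQ_u]\le2\sigma^2\esp X_u^q$. Lemma~\ref{lem:holder} gives
\[
\Lq{\one_{G_{v+n}}\esp_{m,v+n}[X_uQ_u]}\le9\sigma^2\Lambda .
\]
The event $G_{v+n}$ is invariant under the permutations defining $\esp_{m,v+n}$, so we may apply this operator to \eqref{eq:split} on $G_{v+n}$. The last two displays finish the proof, since $\sigma^2/M=\sigma\sqrt{q/n}$.
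\end{proof}

\section{Growth conditions and lower bounds}\label{sec:growth}

Throughout this section $\cI=\emptyset$ and the moduli are global.

\subsection{Fast rates}

\begin{corollary}\label{cor:growth}
Let $\epsilon_0=0$, and let $\sL_0^2$ be $(\sigma^2,\rho)$-good. Suppose that $f(x)-f^*\ge\mu\|x-x^*\|^\kappa$ on $Y$, for some $\mu>0$ and $\kappa\ge1$. Put $\tau:=\tau_N(\ball)$. For every $t\ge0$, with probability at least $1-e^{-t}-\rho$,
\[
f(\bar x)-f^*\le
\begin{cases}
\left(\dfrac{C_\kappa\,\sigma^2(\tau^2+t)}{\mu^{2/\kappa}N}\right)^{\frac\kappa{2\kappa-2}}&\mbox{if }\kappa>1,\\[12pt]
4H\exp\left(\dfrac t2-\dfrac{c\,\mu^2N}{\sigma^2\tau^2}\right)&\mbox{if }\kappa=1,
\end{cases}
\]
where $C_\kappa$ depends only on $\kappa$. In the Euclidean norm $\tau=2$, and in the $\ell_1$ norm $\tau^2\lesssim\log(2d)$.
\end{corollary}

\begin{proof}
We have $Z_r\subset x^*+(r/\mu)^{1/\kappa}\ball$ and $\tau\ge2$. Hence $w(r)^2\lesssim\sigma^2(\tau^2+t)(r/\mu)^{2/\kappa}$.

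If $\kappa>1$, the sum in \eqref{eq:N1} is dominated by a geometric series. So \eqref{eq:N1} holds when $\epsilon$ is the stated bound and $C_\kappa$ is large enough. We apply Theorem~\ref{thm:main}(a), the case $\epsilon\ge H$ being trivial.

If $\kappa=1$, we apply Theorem~\ref{thm:main}(b) with $q=2$ and $\epsilon=2^{-J}H$, $J\ge1$. Condition \eqref{eq:N1} holds if $J+1\le a:=c'\mu^2N/(\sigma\tau)^2$, for an absolute $c'>0$. Taking $J=\lfloor a\rfloor-1$ gives
\[
\Vert\one_\Var(f(\bar x)-f^*)\Vert_{L^2}\le4H2^{-a},
\]
which also holds trivially if $a<2$. Markov's inequality concludes the proof.
\end{proof}

\begin{example}\label{ex:bad}
The following problem is due to Shalev-Shwartz, Shamir, Srebro and Sridharan \cite{SSSS}. Let $Y$ be the Euclidean unit ball, and let $\xi$ be a uniform subset of $[d]$. Let $F_0(x,\xi)$ be the norm of the restriction of $x$ to $\xi$. Then $\sL_0\equiv1$ and $f(x)\ge\|x\|/2$, so the minimum at $0$ is sharp.

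Take $d=2^N$. With probability at least $1-1/e$, some coordinate belongs to no $\xi_l$. The corresponding basis vector solves the full SAA and has optimality gap $1/2$. With probability at least $1-2^N\exp(-2^{N/2})$, every half-sample has such a solution, and the rule may select it. Yet, by Corollary~\ref{cor:growth}, for every rule that solves the SAA exactly, $f(\bar x)\le Ce^{-cN}$ with probability at least $1-e^{-cN}$.
\end{example}

\subsection{Lower bounds}

A \emph{procedure} is a possibly randomized measurable map from $\Xi^N$ to $Y$. The first lower bound adapts the usual random sign argument for linear losses (see, e.g., \cite{Sridharan}) to prescribed near-optimal sets.

\begin{theorem}[The first term is necessary]\label{thm:lower}
Let $\Phi:Y\to\re_+$ be any convex $\sigma$-Lipschitz function vanishing at a point $x^*$, and let $Z_r$ be its sublevel sets. Let $\epsilon>0$ and
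\[
N\le\sigma^2\tau_N(Z_\epsilon)^2/\epsilon^2 .
\]
Then there are a convex integrand and a finite family of distributions with the following properties.
\begin{itemize}
\item[i)] Each of the resulting problems has a global modulus with $\probn\sL_0^2\le4\sigma^2$. For every $r>0$, its $r$-optimal points lie in $Z_{\epsilon+2r}$.
\item[ii)] Every procedure has, on one of these problems, an optimality gap of at least $2^{-10}\epsilon$ with probability at least $2^{-9}$.
\end{itemize}
\end{theorem}

To compare with Theorem~\ref{thm:main}, let $\epsilon<\max_Y\Phi$ and $A_j:=\sigma^2\tau_N(Z_{r_j})^2/r_j^2$. We can make $\prob(\Var^c)$ small by enlarging $\sigma$ by a constant factor and using Markov's inequality. On every problem satisfying i), $\bar x$ then beats the accuracy and confidence in ii) once $N\ge C\sum_{j\le J}A_j$. No procedure does so if $N\le A_0$. By \eqref{eq:star}, $A_j\le A_0$, so the right sides of these two conditions differ by a factor $O(J+1)$. They differ by a constant factor whenever the $A_j$ decay geometrically.

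\begin{proof}
Put $Z:=Z_\epsilon$, $\tau:=\tau_N(Z)$ and $h(\zeta):=\max_{x\in Z}\langle\zeta,x-x^*\rangle$. Choose $\zeta_1,\dots,\zeta_N$ attaining equality in Definition~\ref{def:tau}, with $\sum_l\|\zeta_l\|_*^2=N$. Let $a:=\epsilon\sqrt N/(8\tau)\le\sigma$. On $\Xi:=[N]\times[16]\times\{\pm1\}$, define
\[
F_0\big(x,(l,l',s)\big):=(\Phi(x)-\epsilon)_+-as\langle\zeta_l,x-x^*\rangle .
\]
An array of signs $(s_{ll'})$ determines a distribution: draw $(l,l')$ uniformly and output $(l,l',s_{ll'})$. The modulus $\sigma+a\|\zeta_l\|_*$ has second moment at most $4\sigma^2$. The objective is
\[
f(x)=(\Phi(x)-\epsilon)_+-\langle U,x-x^*\rangle,\qquad U:=\frac a{16N}\sum_{l,l'}s_{ll'}\zeta_l .
\]
Our family consists of the arrays with $|U|_Z\le\epsilon/2$.

For $x\in Y$, let $\lambda:=\max\{1,\Phi(x)/\epsilon\}$ and $x':=x^*+(x-x^*)/\lambda\in Z$. Then
\[
f(x)=-\langle U,x'-x^*\rangle+(\lambda-1)\big(\epsilon-\langle U,x'-x^*\rangle\big).
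\]
So, within the family, $\min_Yf=-h(U)$ and
\begin{equation}\label{eq:regret}
f(x)-\min_Yf\ge R(x)+\tfrac12(\Phi(x)-\epsilon)_+,\qquad R(x):=h(U)-\langle U,x'-x^*\rangle .
\end{equation}
For every array, $0\le R(x)\le|U|_Z$. This proves i).

Now draw the array uniformly from all arrays, and put $b:=a\tau/(4\sqrt N)=\epsilon/32$. The sums $S_l:=\sum_{l'}s_{ll'}$ are independent and symmetric, with $\esp S_l^2=16$. Conditioning on their absolute values gives $\esp|U|_Z^2\le b^2$. For any seminorm of a Rademacher sum, the $L^2$ norm is at most $\sqrt2$ times the $L^1$ norm \cite{LO}. With Jensen's inequality, this gives
\[
\esp|U|_Z\ge\frac a{16N}\,\esp|S_1|\;\esp\Big|\sum_l\chi_l\zeta_l\Big|_Z\ge\frac b2 .
\]
As $U$ is symmetric, $\esp h(U)=\frac12\esp|U|_Z\ge b/4$.

Let $U'$ be the conditional mean of $U$ given the sample. It is the part of the sum defining $U$ that runs over the at most $N$ observed pairs $(l,l')$. By Definition~\ref{def:tau},
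\[
\esp|U'|_Z^2\le\Big(\frac a{16N}\Big)^2\tau^2N=\frac{b^2}{16},
\]
and so $\esp h(U')\le b/8$. The output $\widehat x$ of any procedure therefore satisfies $\esp R(\widehat x)\ge\esp h(U)-\esp h(U')\ge b/8$. Arrays outside the family contribute at most $2\esp|U|_Z^2/\epsilon\le b/16$ to this expectation. Hence $\esp R(\widehat x)\ge b/16=2^{-9}\epsilon$ for some array in the family. For that array $R\le\epsilon/2$, and ii) follows from \eqref{eq:regret}.
\end{proof}

Condition \eqref{eq:OT} involves a single scale. The next result shows that no dimension-free bound can have that form.

\begin{theorem}[One scale is not enough]\label{thm:log}
Let $0<\mu\le1/2$, $0<\epsilon\le\mu/4$ and $d\ge2/\epsilon^2$. There is a family of problems on a Euclidean space of dimension $d$, with a common integrand, such that $\sL_0\equiv1$, $H\le3\mu$ and
\[
Z_r\subset x^*+(r/\mu)\ball\qquad\mbox{for all }r\ge\epsilon,
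\]
and such that the following holds. If $N\le\frac1{2\mu^2}\log\frac\mu{2\epsilon}$, every procedure misses $Z_\epsilon$ with probability at least $3/4$ on some problem in the family.
\end{theorem}

For these problems and fixed $t$, each term of \eqref{eq:N1} is $O(\mu^{-2})$, and the sum is $O(\mu^{-2}\log(\mu/\epsilon))$. So Theorem~\ref{thm:main} is optimal here up to a constant.

\begin{proof}
Let $Y:=[-1,1]^d$, $\|x\|^2:=\frac1d\sum_ax[a]^2$ and $p:=2\mu^2$. The family is indexed by $x^*\in\{\pm1\}^d$. An observation consists of a random set $A\subset[d]$, containing each coordinate independently with probability $p$, and of the values of $x^*$ on $A$. Let
\[
F_0(x,\xi):=\sqrt V,\qquad V:=\frac1d\sum_{a\in A}(x[a]-x^*[a])^2 .
\]
This function is convex and $1$-Lipschitz in $x$. We have $f^*=0$ and $\esp V=p\|x-x^*\|^2$, so $H\le2\sqrt p\le3\mu$. Moreover, $\esp V^2\le(\esp V)^2+4\esp V/d$. If $\esp V\ge4/d$, H\"older's inequality gives
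\[
f(x)\ge\frac{(\esp V)^{3/2}}{(\esp V^2)^{1/2}}\ge\sqrt{\esp V/2}=\mu\|x-x^*\|.
\]
Otherwise $\mu\|x-x^*\|\le\sqrt{2/d}\le\epsilon$. This proves the inclusion for $Z_r$.

Draw $x^*$ uniformly. Let $B$ be the number of coordinates that are never observed and on which $x^*$ differs from the sign of the output $\widehat x$, with the sign of $0$ taken to be $1$. Then $\|\widehat x-x^*\|^2\ge B/d$. The variable $B$ is binomial, with $d$ trials and success probability
\[
\tfrac12(1-p)^N\ge\tfrac12e^{-4\mu^2N}\ge2\epsilon^2/\mu^2 .
\]
In particular $\esp B\ge16$. By Chebyshev's inequality, $B>\esp B/2$ with probability at least $3/4$. In that case $\|\widehat x-x^*\|>\epsilon/\mu$, so $\widehat x\notin Z_\epsilon$.
\end{proof}

\section{Risk-averse portfolio optimization}\label{sec:cvar}

Let $Y_0$ be the standard simplex in $\re^{d_0}$, and let $\Gamma(x,\xi)$ be the loss of the portfolio $x\in Y_0$. We assume that $\Gamma$ is convex in $x$ and integrable in $\xi$. It may include, for example, convex transaction or recourse costs. For $p\in(0,1)$, recall from \cite{RU} that $\cvar_p(V)=\min_{s\in\re}\{s+\esp(V-s)_+/p\}$. Consider
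\begin{eqnarray}
\min_{x\in Y_0}&&\probn\Gamma(x,\cdot)\nonumber\\
\mbox{s.t.}&&\cvar_p(\Gamma(x,\xi))\le\beta,\label{problem:cvar}
\end{eqnarray}
and suppose that it has a solution $x^*$, with value $f^*$.

Fix $\Delta\ge(\beta-\inf_{Y_0}\probn\Gamma)/(1-p)$. As noted in \cite{OT2}, the inequality $s+\probn(\Gamma(x,\cdot)-s)_+/p\le\beta$ forces $s\in[\beta-\Delta,\beta]$. To see this, bound the positive part below by $0$ and by its argument. So \eqref{problem:cvar} is equivalent to \eqref{problem:ideal} with $Y:=Y_0\times[\beta-\Delta,\beta]$, $\cI:=\{1\}$ and
\[
F_0(x,s,\xi):=\Gamma(x,\xi),\qquad F_1(x,s,\xi):=s+\frac{(\Gamma(x,\xi)-s)_+}p-\beta .
\]

\begin{assumption}[A hidden set of good assets]\label{ass:cvar}
There are a set $S\subset[d_0]$ of $g\ge1$ assets, weights $\omega_a\ge1$ with $\omega_a=1$ for $a\in S$, and numbers $\theta\ge0$ and $\nu,\sigma>0$ such that:
\begin{enumerate}
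\item for all $r>0$, every $x\in Y_0$ with $\probn\Gamma(x,\cdot)\le f^*+r$ and $\cvar_p(\Gamma(x,\xi))\le\beta+r$ satisfies
\[
\sum_{a\notin S}\omega_a\,x[a]\le\theta+r/\nu;
\]
\item $\Gamma(\cdot,\xi)$ is $\sL(\xi)$-Lipschitz for the norm $\sum_a\omega_a|x[a]|$, and both $\sL^2$ and $(\Gamma(x^*,\cdot)-f^*)^2$ are $(\sigma^2,\rho)$-good.
\end{enumerate}
\end{assumption}

The investor does not need to know $S$, $\omega$, $\theta$, $\nu$ or $\sigma$.

\begin{theorem}\label{thm:cvar}
Let Assumption~\ref{ass:cvar} hold, and let $\epsilon>0$, $t\ge0$ and $\epsilon_0=0$. Take $\hat\delta=\epsilon/16$. If $\cvar_p(\Gamma(x^*,\xi))\le\beta-\epsilon/16$, one may also take $\hat\delta=0$. Put
\[
\lambda:=\log\left(3+\frac{\sigma\max_a\omega_a+\Delta}{p\epsilon}\right)
\]
and suppose that, for a large enough absolute constant $C$,
\[
N\ge\frac{C\sigma^2}{p^2}\left\{\frac{\log(2g)+\lambda+(1+\Delta/\sigma)^2(1+t)}{\epsilon^2}+\left(\frac{\theta^2}{\epsilon^2}+\frac\lambda{\nu^2}\right)\big(\log(2d_0)+t\big)\right\}.
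\]
Then, with probability at least $1-e^{-t}-2\rho$, the averaged SAA solution $(\bar x,\bar s)$ satisfies
\[
\probn\Gamma(\bar x,\cdot)\le f^*+\epsilon,\qquad\cvar_p(\Gamma(\bar x,\xi))\le\beta+\epsilon .
\]
\end{theorem}

\begin{proof}
Use the norm $\|(x,s)\|:=\sum_a\omega_a|x[a]|+|s|/\sigma$. Both $F_0$ and $F_1$ have the global modulus $\max\{\sL,\sigma\}/p$. As anchor take $(x^*,s^*)$, where $s^*$ attains the minimum defining $\cvar_p(\Gamma(x^*,\xi))$, and let $\delta:=\epsilon/16$. We have
\[
|F_1(x^*,s^*,\xi)-f_1(x^*,s^*)|\le\frac{|\Gamma(x^*,\xi)-f^*|+\sigma}p .
\]
So Assumptions~\ref{ass:lip} and~\ref{ass:anchor} hold with $\sigma(r)=\sigma_\circ=2\sigma/p$, and $\prob(\Var^c)\le2\rho$.

We may assume that $\epsilon<H$. Note that $\diam(Y)\le2\max_a\omega_a+\Delta/\sigma$ and $H\le2\sigma\,\diam(Y)/p$. Hence $J+1\lesssim\lambda$, and the logarithm in \eqref{eq:N2} is $O(\lambda)$. Thus \eqref{eq:N2} holds.

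By Assumption~\ref{ass:cvar}, $Z_r$ is contained in the Minkowski sum of three sets:
\begin{itemize}
\item the convex hull of $g+1$ points of norm at most $1$;
\item the convex hull of at most $d_0$ points of norm at most $\theta+r/\nu$;
\item a segment of length $\Delta/\sigma$.
\end{itemize}
Proposition~\ref{prop:tau} gives
\[
w(r)\lesssim\frac\sigma p\left\{\sqrt{\log(2g)}+\Big(1+\frac\Delta\sigma\Big)\sqrt{1+t}+\Big(\theta+\frac r\nu\Big)\sqrt{\log(2d_0)+t}\right\}.
\]
Summing $w(r_j)^2/r_j^2$ over $0\le j\le J$ shows that \eqref{eq:N1} holds. The result follows from Theorem~\ref{thm:main}(a), since $\cvar_p(\Gamma(\bar x,\xi))-\beta\le f_1(\bar x,\bar s)$.
\end{proof}

\begin{remark}
Consider the model of \cite[Section~4]{OT2}, under the hypotheses made there. The loss is linear and the $g$ good assets have mean loss $-\mu$. The other assets either have mean loss $0$ or are exposed to a common factor $\phi W$, with $\phi\ge1$ and $\cvar_p(W)\ge\beta_*$. Give weight $\phi$ to the exposed assets and weight $1$ to the rest. The estimates in \cite[\S4.1]{OT2} yield item 1 of Assumption~\ref{ass:cvar} with $\theta=(\beta+\mu)/\beta_*$ and $1/\nu=1/\mu+1/\beta_*$. Item 2 holds with a $\sigma$ that does not depend on $\phi$. So the ``risk inflation'' $\phi$ enters Theorem~\ref{thm:cvar} only through the logarithm $\lambda$.

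For linear losses, logarithmic dependence on the dimension can also be obtained for the ordinary SAA, from the contraction principle. That argument is not available for a general convex $\Gamma$.
\end{remark}

\section*{Appendix}

\begin{proof}[Proof of Proposition~\ref{prop:tau}]
The first assertions follow from the corresponding properties of $Z\mapsto|\zeta|_Z$. Taking a single nonzero vector in Definition~\ref{def:tau} gives $\tau_N(Z)\ge\diam(Z)$. In the Euclidean case, $|\zeta|_Z\le\diam(Z)\|\zeta\|_*$ and $\esp\|\sum_l\chi_l\zeta_l\|_*^2=\sum_l\|\zeta_l\|_*^2$. This proves ii).

If $\sum_l\|\zeta_l\|_*^2\le1$, the process $x\mapsto\sum_l\chi_l\langle\zeta_l,x\rangle$ has sub-Gaussian increments with respect to $\|\cdot\|$. The upper bound in i) is then the generic chaining bound \cite[Chapter~2]{Talagrand}. Item iii) is the usual bound on the second moment of the maximum of $2M$ sub-Gaussian variables.
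\end{proof}

We use the following form of the Burkholder--Rosenthal inequality.

\begin{lemma}[{Pinelis \cite[Theorem~4.1]{Pinelis}}]\label{lem:pinelis}
Let $d_1,\dots,d_n$ be real martingale differences for a filtration $(\mathcal F_u)$. For $q\ge2$,
\[
\Big\Vert\sum_ud_u\Big\Vert_{L^q}\lesssim\sqrt q\,\Big\Vert\Big(\sum_u\esp[d_u^2\mid\mathcal F_{u-1}]\Big)^{1/2}\Big\Vert_{L^q}+q\,\Big\Vert\max_u|d_u|\Big\Vert_{L^q}.
\]
\end{lemma}

The next lemma is Hoeffding's comparison \cite{Hoeffding}, stated for vectors.

\begin{lemma}\label{lem:hoeffding}
Let $(\zeta_l)_{l\in W}$ be a finite family in $\re^d$, and let $\Psi:\re^d\to\re$ be convex. Let $K$ be a uniform $n$-subset of $W$, and let $l_1,\dots,l_n$ be i.i.d.\ uniform on $W$. Then
\[
\esp\,\Psi\Big(\sum_{l\in K}\zeta_l\Big)\le\esp\,\Psi\Big(\sum_{a=1}^n\zeta_{l_a}\Big).
\]
\end{lemma}

\begin{proof}
Complete $\{l_1,\dots,l_n\}$ uniformly at random to an $n$-set $K$. By symmetry, $K$ is uniform, and each $l_a$ is uniform on $K$ given $K$. Now apply Jensen's inequality conditionally on $K$.
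\end{proof}

\begin{lemma}\label{lem:holder}
Let $\mathcal G$ be a $\sigma$-field, $A\in\mathcal G$, $q\ge2$ and $X,Q\ge0$. Suppose that $\esp[Q\mid\mathcal G]\le a$ on $A$ and that $\esp[X^qQ]\le a\,\esp X^q$. Then $\Lq{\one_A\esp[XQ\mid\mathcal G]}\le a\Lq X$.
\end{lemma}

\begin{proof}
By H\"older's inequality, $\esp[XQ\mid\mathcal G]^q\le\esp[X^qQ\mid\mathcal G]\,\esp[Q\mid\mathcal G]^{q-1}$. Multiply by $\one_A$ and integrate.
\end{proof}

The last lemma is a standard self-normalized bound (cf.\ \cite{BT}).

\begin{lemma}\label{lem:selfnorm}
Let $X_1,\dots,X_k$ be i.i.d.\ with mean $0$ and variance at most $\sigma^2$. For $\delta>0$,
\[
\prob\Big\{\Big|\sum_lX_l\Big|>k\delta,\ \sum_lX_l^2\le4k\sigma^2\Big\}\le2\exp\left(-\frac{k\delta^2}{10\sigma^2}\right).
\]
\end{lemma}

\begin{proof}
For all real $z$, $e^{z-z^2/2}\le1+z+z^2/2$. Hence, for all real $\lambda$,
\[
\esp\exp\Big(\lambda\sum_lX_l-\frac{\lambda^2}2\sum_lX_l^2\Big)\le e^{k\lambda^2\sigma^2/2}.
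\]
Apply Markov's inequality with $\lambda=\pm\delta/(5\sigma^2)$.
\end{proof}

\end{document}
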